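\documentclass[12pt]{article}
\usepackage[a4paper,margin=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\vd}{\,\mathrm{d}}
\newcommand{\Lk}{\mathcal{L}}
\newcommand{\qLk}{q\text{-}\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathds{1}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\dd}{\mathfrak{d}}
\newcommand{\vt}{\vartheta}
\newcommand{\OP}{O_{\PP}}
\newcommand{\oP}{o_{\PP}}

\title{Estimation of a Threshold CKLS process\\ with unknown thresholds and exponents\\ from discrete observations}
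\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study an ergodic threshold Chan-Karolyi-Longstaff-Sanders (CKLS) process observed on a grid of $N$ steps, with horizon $T_N\to\infty$ and maximal lag $\Delta_N\to0$. Mazzonetto and Nieto proved asymptotic normality of drift estimators when the thresholds and the diffusion exponents are known, the process is stationary and $T_N\Delta_N\to0$. We reach the same limit laws when the number of thresholds, their positions and all the coefficients are unknown. The initial law is arbitrary and no relation between $T_N$ and $\Delta_N$ is imposed. For the efficient estimator, the only moment assumption is that the Fisher information is finite. On quasi-uniform grids, the volatilities and the exponents satisfy a central limit theorem at rate $\sqrt N$, jointly with the drift. We also prove local asymptotic normality in the drift parameters for the exact likelihood of the sample.

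\section{Introduction}

The \emph{threshold CKLS} (T-CKLS) process is the solution of
\begin{equation}\label{sde}
X_t=X_0+\int_0^t\big(a(X_s)-b(X_s)X_s\big)\vd s+\int_0^t\sigma(X_s)|X_s|^{\gamma(X_s)}\vd B_s,\qquad t\ge0,
\end{equation}
where $a,b,\sigma,\gamma$ are step functions. The levels at which one of them jumps are the \emph{thresholds}. Without thresholds, \eqref{sde} is the interest rate model of \cite{CKLS}. The choices $\gamma\equiv0$ and $\gamma\equiv1/2$ give the threshold versions of the Ornstein-Uhlenbeck (OU) and Cox-Ingersoll-Ross (CIR) processes.

Suppose that $X$ is ergodic and is observed up to time $T_N$, with lags at most $\Delta_N$. The main theorem of Mazzonetto and Nieto \cite[Theorem 4.4]{MN} states that discretizations of the drift maximum likelihood estimator (MLE) and quasi maximum likelihood estimator (QMLE) have the same Gaussian limits as their continuous time versions. It assumes that the thresholds and $\gamma$ are known, that $X$ is stationary and that $T_N\Delta_N\to0$. For the MLE it also requires more moments than the continuous time result. The estimation of several thresholds, and of $\gamma$ together with them, is left open in \cite{MN}.

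Other works deal with one of these restrictions at a time. A known number of thresholds is estimated from a continuous trajectory in \cite{Kutoyants,SuChan}. For discrete observations, an approximate likelihood method is proposed in \cite{Yu}, and limit theorems for the volatilities and the threshold of the driftless oscillating Brownian motion are proved in \cite{LP,BHR}. Threshold OU processes with known thresholds are treated in \cite{HuXi,MP,HanZhang}. Without thresholds, the condition $T_N\Delta_N\to0$ can be dropped: see \cite{MSorensen} for smooth coefficients and \cite{CHM} for the CIR process. The closest recent results are those of Ning \cite{Ning} for CIR, and of Ning and Shimizu \cite{NS} for CKLS with $\gamma\in(1/2,1)$. They prove local asymptotic normality (LAN) of the sample in the drift parameters under $T_N\to\infty$ and $\Delta_N\to0$ alone, with $\sigma$ and $\gamma$ known. The efficient estimator of \cite{NS} uses the fact that the conditional mean of the process is affine, which is lost when the drift has a threshold.

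In this paper, all of the coefficients in \eqref{sde} are unknown, and so are the number and the positions of the thresholds. We allow every ergodic T-CKLS process and every initial law, and we assume only $T_N\to\infty$ and $\Delta_N\to0$.

Theorem~\ref{thm:pilot} concerns a preliminary estimator. It finds the number of thresholds, locates them, and estimates $(a,b)$ at rate $\sqrt{T_N}$ and $(\sigma,\gamma)$ at rate $\sqrt{T_N/\Delta_N}$. No moment assumption is made. The drift and the diffusion coefficient may both be continuous at a threshold, and we need not know whether they are.

Theorem~\ref{thm:main} is our main result. It gives drift estimators which differ by $\oP(T_N^{-1/2})$ from the MLE and the QMLE of an observer who sees the whole trajectory and knows the thresholds and $\gamma$. The moment assumptions are those of the continuous time theory. The theorem also gives a joint central limit theorem for $(a,b,\sigma,\gamma)$ on quasi-uniform grids, whereas \cite[Theorem 4.3]{MN} bounds the error on $\sigma$ by $\oP(T_N^{-1/2})$, for known $\gamma$. Finally, it establishes LAN for the likelihood of the sample; the expansion in \cite{MN} concerns a discretized contrast. New estimators are needed, because those of \cite{MN} can fail to be $\sqrt{T_N}$-consistent when $T_N\Delta_N\to\infty$ (Proposition~\ref{prop:euler}).

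Several ingredients are borrowed. Estimating equations built on the generator are due to Hansen and Scheinkman \cite{HS} and Kessler \cite{Kessler}, and their link with the continuous time score appears in \cite{CHLS,HSorensen}. Exact conditional centering is the principle of martingale estimating functions \cite{BS}. Rounding a preliminary estimator and correcting it in one step are devices of Le Cam, see \cite{LYbook}. The score is cut off near $0$ in \cite{Ning}, and we pass LAN from the trajectory to the sample as in \cite{LY,Ning,NS}. The main new tool is Proposition~\ref{prop:key}, a Lipschitz bound for the transition semigroup under simultaneous changes of the thresholds, the exponents and the other coefficients.

\paragraph{Outline.} Section~\ref{sec:frame} presents the model. Section~\ref{sec:cont} recalls the continuous time estimators, which serve as a benchmark. Section~\ref{sec:disc} contains our estimators, the results and the main tools. Two properties of the process are established in Appendix~\ref{app:prop}, and the proofs are in Appendix~\ref{app:proofs}.

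\section{The framework: model and assumptions}\label{sec:frame}

Let $B$ be a Brownian motion on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\PP)$. We write $\nu(f)=\int f\vd\nu$ for a measure $\nu$.

\subsection{The model}

A parameter $\vt$ consists of an integer $d\ge0$, thresholds $0<r_1<\dots<r_d<r_{d+1}=\infty$, and vectors
\[
\pi_j=(a_j,b_j,\sigma_j,\gamma_j)\in\mathbb R^2\times(0,\infty)\times[0,1],\quad 0\le j\le d,\qquad\text{with }\gamma_0\in\{0\}\cup[1/2,1].
\]
Let $I=\mathbb R$ if $\gamma_0=0$ and $I=(0,\infty)$ otherwise. The regimes are $I_0=I\cap(-\infty,r_1)$ and $I_j=[r_j,r_{j+1})$ for $j\geq1$. On $I_j$, the drift $\beta$ and the squared diffusion coefficient $v$ of \eqref{sde} coincide with
\[
\beta_j(x)=a_j-b_jx=\be(x)^\top\theta_j,\qquad v_j(x)=\sigma_j^2|x|^{2\gamma_j}=\exp\big(2\,\bff_j(x)^\top\eta_j\big).
\]
Here $\theta_j=(a_j,b_j)^\top$, $\be(x)=(1,-x)^\top$, $\eta_j=(\log\sigma_j,\gamma_j)^\top$ and $\bff_j(x)=(1,\log x)^\top$. For the isolated value $\gamma_0=0$ we set instead $\eta_0=\log\sigma_0$ and $\bff_0=1$.

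We require $\pi_{j-1}\neq\pi_j$ for $1\le j\le d$. This is no restriction, since equal adjacent regimes can be merged, and it makes $d$ identifiable. The initial value $X_0\in I$ is independent of $B$ and has an arbitrary law.

\subsection{Ergodicity and the stationary distribution}

The parameter space $\Theta$ is the set of all $\vt$ which satisfy the ergodicity conditions of \cite[Appendix A.1]{MN}, that is, one condition in each of the following two lines:
\begin{align*}
&\gamma_0=0\text{ and }(b_0>0\text{ or }b_0=0<a_0); &&\gamma_0\ge\tfrac12,\ a_0>0; &&\gamma_0=1,\ a_0=0,\ 2b_0+\sigma_0^2<0;\\
&b_d=0\text{ and }(a_d<0\text{ or }\gamma_d>\tfrac12); &&b_d>0; &&\gamma_d=1,\ 2b_d+\sigma_d^2>0 .
\end{align*}
As a topological space, $\Theta$ is a disjoint union over $d$ of subsets of Euclidean spaces.

We use the following facts, for which we refer to \cite[Section 2.1 and Appendix A.1]{MN} and \cite[Chapter II]{Handbook}. For $\vt\in\Theta$, equation \eqref{sde} has a unique strong solution, which is a positive recurrent regular diffusion. It stays in $I$, except that $0$ is instantaneously reflecting if $\gamma_0=1/2$ and $2a_0<\sigma_0^2$. The stationary distribution $\mu$ has a density $p$ proportional to
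\[
m(x)=\frac1{v(x)}\exp\int_1^x\frac{2\beta(y)}{v(y)}\vd y,\qquad x\in I .
\]
The semigroup $(P_t)$ has a symmetric density with respect to $\mu$ and preserves bounded continuous functions. It is strongly continuous on $L^1(\mu)$ and $L^2(\mu)$, and $P_tf\to\mu(f)$ in $L^2(\mu)$ as $t\to\infty$.

We put $q=vp$, which is positive and locally Lipschitz with $q'=2\beta p$ a.e., and
\begin{equation}\label{eq:A}
\A g=\beta g+\tfrac12vg'=\frac{(qg)'}{2p},\qquad Lf=\A f'.
\end{equation}
It\^o's formula applies to $C^1$ functions whose derivative is locally Lipschitz.

From now on, unmarked symbols refer to the true parameter $\vt_\star\in\Theta$. For another parameter we write $\beta^\vt$, $P_t^\vt$, $\mu^\vt$ and so on.

\section{Estimation from continuous time observations}\label{sec:cont}

Let $\ell\in\{\Lk,\qLk\}$ stand for the likelihood or the quasi-likelihood. We attach to it the weight $w=1/v$ if $\ell=\Lk$ and $w=1$ if $\ell=\qLk$. The hypotheses of the continuous time result \cite[Theorem 3.5]{MN} can be written as
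\[
\mathbf H_{\Lk}:\ \int\frac{1+x^2}{v(x)}\,\mu(\mathrm dx)<\infty,\qquad\qquad
\mathbf H_{\qLk}:\ \int(1+x^2)v(x)\,\mu(\mathrm dx)<\infty .
\]
Under $\mathbf H_\ell$, the matrices
\[
A_j^{(\ell)}=\mu\big(w\,\be\be^\top\one_{I_j}\big),\qquad
\Sigma_j^{(\ell)}=\big(A_j^{(\ell)}\big)^{-1}\mu\big(w^2v\,\be\be^\top\one_{I_j}\big)\big(A_j^{(\ell)}\big)^{-1}
\]
are finite and positive definite. The Fisher information for $\theta_j$ is $A_j^{(\Lk)}=(\Sigma_j^{(\Lk)})^{-1}$, and $\mathbf H_\Lk$ says exactly that it is finite for every $j$.

If the thresholds and $\gamma$ are known and $(X_t)_{t\le T}$ is observed, the MLE and the QMLE of \cite[Proposition 3.1]{MN} are
\[
\theta^{(\ell)}_{j,T}=\Big(\int_0^T(w\,\be\be^\top\one_{I_j})(X_t)\vd t\Big)^{-1}\int_0^T(w\,\be\one_{I_j})(X_t)\vd X_t .
\]
Under $\mathbf H_\ell$, equation \eqref{sde} and the ergodic theorem give
\begin{equation}\label{eq:oracle}
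\sqrt T\big(\theta^{(\ell)}_{j,T}-\theta_j\big)=\big(A_j^{(\ell)}\big)^{-1}\frac1{\sqrt T}\int_0^T\varphi_j(X_t)\vd B_t+\oP(1),\qquad\varphi_j=w\sqrt v\,\be\one_{I_j}\in L^2(\mu).
\end{equation}
So the errors are asymptotically independent and Gaussian, with covariances $\Sigma_j^{(\ell)}$.

\section{Estimation from discrete observations}\label{sec:disc}

We observe $X$ at deterministic times $0=t_0<\dots<t_N=T_N$, which may depend on $N$. Let $\delta_i=t_{i+1}-t_i$ and $\Delta_N=\max_i\delta_i$. We assume
\begin{equation}\label{eq:HF}
T_N\to\infty\quad\text{and}\quad\Delta_N\to0,
\end{equation}
and we often write $T$ and $\Delta$. The grids are called \emph{quasi-uniform} if $\Delta_N/\min_i\delta_i$ is bounded.

Our estimators ignore the observations made before time $1$. Accordingly, $\sum_i$ runs over the indices $i<N$ with $t_i\ge1$, and $t_*$ is the first of these times. The empirical measure is
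\[
\mu_N(f)=\frac1T\sum_i\delta_if(X_{t_i}).
\]

\subsection{Expressions of the estimators}

Fix a smooth $\kappa:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The cutoff
\[
\chi_{y,z,s}(x)=\kappa\Big(\frac{x-y}s\Big)\kappa\Big(\frac{z-x}s\Big)
\]
vanishes outside $[y,z]$ and equals $1$ on $[y+s,z-s]$. For a compactly supported function $g$, let $G(x)=\int_{-\infty}^xg$ and
\[
\Phi^\vt_g(t,x)=\E^\vt_x\big[(G(X_t)-G(x))^2\big],\qquad
Y_i^\vt(g)=\big(G(X_{t_{i+1}})-G(X_{t_i})\big)^2-\Phi_g^\vt(\delta_i,X_{t_i}),
\]
with $\Phi^\vt_g(t,x)=0$ for $x\notin I^\vt$.

\paragraph{The preliminary estimator.}
Let $(g_n)_{n\ge1}$ enumerate the functions $\chi_{y,z,s}(x)$ and $x\chi_{y,z,s}(x)$, where $y,z,s$ are positive rationals with $z-y>2s$. Each of them is multiplied by a positive constant, so that
\begin{equation}\label{eq:norm}
\int g_n\le1\quad\text{and}\quad(1+x)^2\big(g_n(x)+|g_n'(x)|\big)\le1 .
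\end{equation}
Our contrast is
\[
D_N(\vt)=\sum_{n\ge1}2^{-n}\Big(|U_n(\vt)|+\frac{|V_n(\vt)|}{\sqrt\Delta}\Big),\qquad
U_n(\vt)=\mu_N(\A^\vt g_n),\quad V_n(\vt)=\frac1T\sum_ig_n(X_{t_i})Y_i^\vt(g_n).
\]
For an integer $k\ge1$, let $\Theta_k$ be the set of $\vt\in\Theta$ whose coordinates satisfy
\begin{itemize}
\item $d\le k$, $\ |a_j|,|b_j|\le k$ and $\sigma_j\in[1/k,k]$, for $0\le j\le d$;
\item $r_j\in[1/k,k]$, $\ r_{j+1}-r_j\ge1/k$ and $|\pi_j-\pi_{j-1}|\ge1/k$, for $1\le j\le d$;
\item each of the following numbers is zero or has modulus at least $1/k$:
\begin{equation}\label{eq:signs}
a_j,\quad b_j,\quad\gamma_j,\quad\gamma_j-\tfrac12,\quad\gamma_j-1,\quad2b_j+\sigma_j^2,\qquad j\in\{0,d\}.
\end{equation}
\end{itemize}
The signs (positive, zero or negative) of the numbers \eqref{eq:signs} determine ergodicity, and the last condition makes them locally constant. Hence the sets $\Theta_k$ are compact. They increase to $\Theta$.

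Let $\tilde k$ be the smallest $k$ such that $\inf_{\Theta_k}D_N\le T^{-1/4}$. The preliminary estimator is any $\tilde\vt\in\Theta_{\tilde k}$ with\footnote{The law of the solution of \eqref{sde} is a Borel function of $(\vt,X_0)$, so $D_N$ is jointly Borel in $\vt$ and the data. A universally measurable choice of $\tilde\vt$ then exists by \cite[Propositions 7.47 and 7.50]{Bertsekas}. An estimator is given an arbitrary value when its definition does not apply.}
\[
D_N(\tilde\vt)\le\inf_{\Theta_{\tilde k}}D_N+1/T .
\]
A tilde marks the quantities attached to $\tilde\vt$.

\paragraph{The final estimators.}
We remove a shrinking neighbourhood of each estimated threshold and of each end of the state space. Let $\varepsilon=\varepsilon_N=\big(\log\min(T,1/\Delta)\big)^{-1/3}$ and
\[
x_{j-1}^+=\varepsilon\big(\lfloor\tilde r_j/\varepsilon\rfloor-2\big),\qquad x_j^-=\varepsilon\big(\lfloor\tilde r_j/\varepsilon\rfloor+2\big),\qquad1\le j\le\tilde d .
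\]
Set $x^+_{\tilde d}=1/\varepsilon$. Set $x_0^-=\varepsilon$ if $\tilde\gamma_0>0$ and $x_0^-=-1/\varepsilon$ if $\tilde\gamma_0=0$. For $0\le j\le\tilde d$, let $\chi_j=\chi_{x_j^-,x_j^+,\varepsilon}$ and $\tilde\psi_j=\chi_j\tilde w\,\be$. We define
\begin{align}
\hat\theta_j^{(\ell)}&=-\tfrac12\,\mu_N\big(\tilde\psi_j\be^\top\big)^{-1}\mu_N\big(\tilde v_j\tilde\psi_j'\big),\label{eq:thetahat}\\
\hat\eta_j&=\tilde\eta_j+\frac12\Big(\sum_i(\chi_j^3\bff_j\bff_j^\top)(X_{t_i})\Big)^{-1}\sum_i\frac{\chi_j\bff_j}{\tilde v_j}(X_{t_i})\,\frac{Y_i^{\tilde\vt}(\chi_j)}{\delta_i}.\label{eq:etahat}
\end{align}
In \eqref{eq:etahat}, the form of $\bff_0$ is chosen according to $\tilde\gamma_0$.

\subsection{Asymptotic properties: high frequency and long time}

The statements on the coordinates of the estimators are understood on the event where $\tilde d=d$ and $\tilde I=I$.

\begin{theorem}\label{thm:pilot}
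Let $\vt_\star\in\Theta$ and assume \eqref{eq:HF}. Then $\PP(\tilde d=d,\ \tilde I=I)\to1$ and, for every $j$,
\[
\tilde\theta_j-\theta_j=\OP\big(T_N^{-1/2}\big),\qquad
\tilde\eta_j-\eta_j=\OP\big(\sqrt{\Delta_N/T_N}\big),\qquad
\tilde r_j-r_j=\OP\big(T_N^{-1/4}\big).
\]
If $\beta$ or $v$ is discontinuous at $r_j$, then $\tilde r_j-r_j=\OP(T_N^{-1/2})$.
\end{theorem}

Let $\mathcal J_j=2\mu(\bff_j\bff_j^\top\one_{I_j})$. This matrix is positive definite, and it is always finite by Lemma~\ref{lem:tails}. Below, the Gaussian limits are independent of $\mathcal F$.

\begin{theorem}\label{thm:main}
Let $\vt_\star\in\Theta$ and assume \eqref{eq:HF}.
\begin{enumerate}[(i)]
\item Let $\ell\in\{\Lk,\qLk\}$. Under $\mathbf H_\ell$, we have $\sqrt{T_N}\,(\hat\theta^{(\ell)}_j-\theta^{(\ell)}_{j,T_N})\to0$ in probability for every $j$, and
\[
\sqrt{T_N}\,\big(\hat\theta_j^{(\ell)}-\theta_j\big)_{j=0}^d\xrightarrow[N\to\infty]{\text{stably}}\mathcal N\big(0,\operatorname{diag}(\Sigma_0^{(\ell)},\dots,\Sigma_d^{(\ell)})\big).
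\]
\item If the grids are quasi-uniform, then
\[
\sqrt N\,\big(\hat\eta_j-\eta_j\big)_{j=0}^d\xrightarrow[N\to\infty]{\text{stably}}\mathcal N\big(0,\operatorname{diag}(\mathcal J_0^{-1},\dots,\mathcal J_d^{-1})\big).
\]
If $\mathbf H_\ell$ also holds, the convergence is joint with that in (i) and the two limits are independent.
\item Assume $\mathbf H_\Lk$ and let $h=(h_j)\in(\mathbb R^2)^{d+1}$. Suppose that the parameter obtained by replacing each $\theta_j$ with $\theta_j+h_j/\sqrt{T_N}$ belongs to $\Theta$ for large $N$. Let $\PP_{N,h}$ be the law of $(X_{t_0},\dots,X_{t_N})$ under this parameter, the law of $X_0$ being unchanged. Then
\begin{equation}\label{eq:LAN}
\log\frac{\mathrm d\PP_{N,h}}{\mathrm d\PP_{N,0}}=\sum_{j=0}^d\Big(h_j^\top A_j^{(\Lk)}\sqrt{T_N}\big(\hat\theta_j^{(\Lk)}-\theta_j\big)-\frac12h_j^\top A_j^{(\Lk)}h_j\Big)+\oP(1).
\end{equation}
\end{enumerate}
\end{theorem}

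\begin{remark}[Efficiency]
Suppose that every $h$ is allowed in (iii). By \eqref{eq:LAN} and Le Cam's third lemma, $\hat\theta^{(\Lk)}$ is regular and attains the H\'ajek-Le Cam bound \cite{LYbook} of the model in which only the drift coefficients are unknown. The matrix $\mathcal J_j$ has the form of the Fisher information found by Gobet \cite{Gobet} for smooth elliptic models. We do not prove the corresponding lower bound for $\eta_j$.
\end{remark}

\begin{remark}[Moments]
If $\gamma\not\equiv0$, the result of \cite{MN} on the discretized MLE requires a moment of $\mu$ of some order smaller than $-2$, and the moment of order $2+2\gamma_d$. The first requirement excludes $\gamma_0=0$, and for $\gamma_0=1/2$ it forces $a_0>\sigma_0^2$. Hypothesis $\mathbf H_\Lk$ allows $\gamma_0=0$, asks for $a_0>\sigma_0^2/2$ if $\gamma_0=1/2$, and involves only the positive moment of order $2-2\gamma_d$.
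\end{remark}

\begin{remark}[Scope]
The results hold for each fixed $\vt_\star$. The rates for $\tilde r_j$ are sufficient for Theorem~\ref{thm:main}, and we do not claim that they are optimal. The preliminary estimator involves the semigroup and a global minimization, whose numerical treatment we do not study.
\end{remark}

The next example shows that the estimators of \cite{MN} do not satisfy (i) under \eqref{eq:HF} alone, even though they use the true thresholds and exponents.

\begin{prop}\label{prop:euler}
Let $d=1$, $r_1=1$, $a_0=1$, $a_1=-1$, $b\equiv0$, $\sigma\equiv1$ and $\gamma\equiv0$. Let $X$ be stationary and the grids equally spaced, with \eqref{eq:HF} and $T_N\Delta_N\to\infty$. If $\bar\theta_1$ is either of the estimators of $\theta_1$ in \cite[Proposition 4.1]{MN}, then $\sqrt{T_N}\,|\bar\theta_1-\theta_1|\to\infty$ in probability.
\end{prop}

\subsection{Key elements of the proofs}\label{sec:key}

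In the stationary regime $\mu_N(\A g)$ is centered, whatever the grid. The first tool shows that it is close to a stochastic integral, although $\A g$ may be discontinuous. We write $\|\cdot\|$ for the norm of $L^2(\PP)$.

\begin{lemma}\label{lem:emp}
Let $X$ be stationary, $T\ge3$ and $\Delta\le1$.
\begin{enumerate}[(a)]
\item If $g$ is Lipschitz with compact support in $I$, then
\[
\Big\|\mu_N(\A g)+\frac1T\int_{t_*}^T(g\sqrt v)(X_t)\vd B_t\Big\|\le\frac1T\int|g|+\Big(\frac{2\Delta}T\,\mu\big((\A g)^2\big)\Big)^{1/2}.
\]
\item For each compact interval $K\subset I$ of positive length there is $C$ such that, for every bounded Borel function $f$ vanishing outside $K$,
\[
\Big\|\mu_N(f)-\frac{\mu_N(K)}{\mu(K)}\mu(f)\Big\|^2\le\frac CT\Big[\Big(\int|f|\Big)^2+\Delta\int f^2\Big].
\]
\item Assume \eqref{eq:HF}, and let $f_N\to f$ in $L^1(\mu)$ be deterministic. Then $\mu_N(f_N)\to\mu(f)$ in probability. On quasi-uniform grids the same holds for $N^{-1}\sum_if_N(X_{t_i})$.
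\end{enumerate}
\end{lemma}

To use (a) in \eqref{eq:thetahat}, we need to know $v_j$ up to an error $\oP(T^{-1/2})$. Squared increments have a relative bias of order $\Delta$, which may be much larger. Indeed, if $g$ is smooth with compact support in the interior of a regime of $\vt$, two applications of Dynkin's formula to $G$ and $G^2$ give
\begin{equation}\label{eq:dynkin}
\Phi_g^\vt(t,x)=t\,(v^\vt g^2)(x)+\int_0^t(t-s)\Big[P_s^\vt(L^\vt)^2(G^2)-2G\,P_s^\vt(L^\vt)^2G\Big](x)\vd s .
\end{equation}
The remainder depends on all the regimes and all the thresholds. We do not expand it further. We show instead that it is Lipschitz in $\vt$ at $\vt_\star$, for a discrepancy which the contrast can control.

Let $k_\star$ be the smallest $k$ with $\vt_\star\in\Theta_k$. For $\vt$ with $d^\vt=d$, let $J_j^\vt=[r_j\wedge r_j^\vt,\,r_j\vee r_j^\vt)$. Put $\omega_j=|\beta_j-\beta_{j-1}|+|v_j-v_{j-1}|$ and $\dd=\dd_\beta+\dd_v+\dd_r$, where
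\[
\dd_\beta(\vt)=\sum_{j=0}^d|\theta_j^\vt-\theta_j|,\qquad
\dd_v(\vt)=\sum_{j=0}^d\big(|\sigma_j^\vt-\sigma_j|+|\gamma_j^\vt-\gamma_j|\big),\qquad
\dd_r(\vt)=\sum_{j=1}^d\int_{J_j^\vt}\omega_j(x)\vd x .
\]
The weights $\omega_j$ allow us to treat all types of thresholds at once.

For $\varepsilon\in(0,1/2]$, let $K_\varepsilon=[\varepsilon,1/\varepsilon]$ if $\gamma_0>0$ and $K_\varepsilon=[-1/\varepsilon,1/\varepsilon]$ if $\gamma_0=0$. The symbol $\Lambda_\varepsilon$ stands for $\exp(C\varepsilon^{-2})$, where $C$ depends only on $\vt_\star$ and $\kappa$ and may change from line to line.

\begin{prop}\label{prop:key}
There is a neighbourhood $\U$ of $\vt_\star$ in $\Theta_{k_\star}$ such that the following holds for all $\vt\in\U$, $\varepsilon\in(0,1/2]$, $x\in K_\varepsilon$, $t\le1$ and $0\le j\le d$.
\begin{enumerate}[(a)]
\item If $f$ is smooth with compact support in the interior of $I_j$, then
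\[
|P_t^\vt f(x)-P_tf(x)|\le\Lambda_\varepsilon\|Lf\|_\infty\,\dd(\vt).
\]
\item If $g$ is smooth, and its support lies in $K_\varepsilon$ and in the interior of $I_j\cap I_j^\vt$, then
\[
\big|\Phi_g^\vt(t,x)-\Phi_g(t,x)-t\,((v^\vt-v)g^2)(x)\big|\le\Lambda_\varepsilon\|g\|_{C^5}^2\,t^2\,\dd(\vt).
\]
\end{enumerate}
\end{prop}

Together with Lemma~\ref{lem:emp}, this leads to $\dd(\tilde\vt)\le\OP(T^{-1/2})+C\Delta\,\dd(\tilde\vt)$. The last term is absorbed as soon as $\Delta$ is small, so the speed at which $\Delta$ vanishes plays no role.

\appendix

\section{Appendix: Properties of the process}\label{app:prop}

The letters $c$ and $C$ denote positive constants which do not depend on $N$, $\varepsilon$ or $\vt\in\U$. We take $\U$ so small that $d$ and the signs of the numbers \eqref{eq:signs} are constant on it, and that $|r_j^\vt-r_j|<1/(3k_\star)$. In particular $I^\vt=I$ on $\U$.

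\subsection{Tails of the stationary distribution}

Let $\bar F(x)=\min\{\mu((-\infty,x)),\mu((x,\infty))\}$.

\begin{lemma}\label{lem:tails}
\begin{enumerate}[(a)]
\item There is $\alpha>0$ such that $\sup_{\U}\mu^\vt(W)<\infty$, where $W(x)=\max(x,1/x)^\alpha$ for $x>0$ and $W(x)=1$ for $x\le0$. Moreover $\Lambda_\varepsilon^{-1}\le p^\vt\le\Lambda_\varepsilon$ on $K_\varepsilon$ for all $\vt\in\U$.
\item The function $x\mapsto\big(|a(x)|+|b(x)x|\big)\bar F(x)/q(x)$ is bounded on $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We omit the superscript $\vt$. For $x>0$ in the interior of $I_j$,
\[
x\,\big(\log(x\,m(x))\big)'=1-2\gamma_j+2\sigma_j^{-2}\big(a_jx^{1-2\gamma_j}-b_jx^{2-2\gamma_j}\big).
\]
The limits of this expression as $x\to\infty$ and as $x\downarrow0$ are respectively
\[
\begin{cases}
-1-2b_d/\sigma_d^2&\text{if }\gamma_d=1,\\
1-2\gamma_d&\text{if }b_d=0,\ \frac12<\gamma_d<1,\\
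2a_d/\sigma_d^2&\text{if }b_d=0,\ \gamma_d=\frac12,\\
-\infty&\text{otherwise,}
\end{cases}
\qquad
\begin{cases}
-1-2b_0/\sigma_0^2&\text{if }\gamma_0=1,\ a_0=0,\\
2a_0/\sigma_0^2&\text{if }\gamma_0=\frac12,\\
1&\text{if }\gamma_0=0,\\
+\infty&\text{otherwise.}
\end{cases}
\]
By the ergodicity conditions, the first limit is negative and the second is positive. By the condition on \eqref{eq:signs}, both are bounded away from $0$ and are approached uniformly on $\U$. Hence, for some $\alpha>0$,
\[
m(x)\le Cx^{-1-2\alpha}\quad(x\ge1),\qquad m(x)\le Cx^{-1+2\alpha}\quad(0<x\le1).
\]
If $\gamma_0=0$, we also have $m(x)\le Ce^{-c|x|}$ for $x\le0$. Since $m\ge c$ on $[1,2]$, it follows that $c\le\int m\le\int Wm\le C$, which gives the first claim. On $K_\varepsilon$ we have
\begin{equation}\label{eq:coef}
|\beta|\le C\varepsilon^{-1},\qquad c\varepsilon^2\le v\le C\varepsilon^{-2},\qquad\Big|\int_1^x\beta/v\Big|\le C\varepsilon^{-2}.
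\end{equation}
For the last bound, use $|\beta|\le C$ on $[-1,1]$ and $v\ge c$ outside $[-1,1]$. The second claim follows.

(b) The function is locally bounded, and $|a(x)|+|b(x)x|\le2|\beta(x)|$ near each end of $I$. It therefore suffices to bound $|\beta|\bar F/q$ near the ends.

Suppose $b_d>0$ or $b_d=0>a_d$. For large $x$, $\beta$ is negative and $|\beta|$ is nondecreasing. Since $q'=2\beta p$ and $q\ge0$,
\[
q(x)\ge2\int_x^\infty|\beta|p\ge2|\beta(x)|\bar F(x).
\]
The same argument applies at $-\infty$ if $\gamma_0=0$. If $\gamma_0>0$ and $a_0>0$, then $q(x)\ge2\int_0^x\beta p\ge a_0\bar F(x)$ near $0$. If $b_d=0$ and $\gamma_d>1/2$, then $q$ has a positive limit at $\infty$ and $\beta$ is constant there.

Two cases remain: $\gamma_d=1$, $b_d<0$ at $\infty$, and $\gamma_0=1$, $a_0=0$ at $0$. In both, $p$ is comparable to $q/x^2$ and to an integrable power of $x$. Thus $\bar F\le Cq/x$, while $|\beta|\le Cx$.
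\end{proof}

\subsection{A bound on occupation times}

\begin{lemma}\label{lem:occ}
For $\vt\in\U$, $z\in K_\varepsilon$ and every Borel function $R\ge0$, we have $\int_0^1P_t^\vt R(z)\vd t\le\Lambda_\varepsilon\,\mu^\vt(R)$.
\end{lemma}

\begin{proof}
We omit the superscript $\vt$. Let $\tau_z$ be the hitting time of $z$ and let $\phi(x)=(1-|x-z|/s)_+^2$, with $s=c_0\varepsilon^3$. If the constant $c_0$ is small, then $\phi$ is supported in $K_{\varepsilon/2}$ and, by \eqref{eq:coef},
\[
L\phi\ge v/s^2-2|\beta|/s\ge1\ge\phi\qquad\text{for }0<|x-z|<s .
\]
So $e^{-t}\phi(X_t)$, stopped at $\tau_z$, is a bounded submartingale, and $\E_x[e^{-\tau_z}]\ge\phi(x)$. By Lemma~\ref{lem:tails}(a), $\E_\mu[e^{-\tau_z}]\ge\mu(\phi)\ge\Lambda_\varepsilon^{-1}$. Stationarity and the strong Markov property give
\[
\mu(R)=\E_\mu\int_0^\infty e^{-t}R(X_t)\vd t\ge\E_\mu[e^{-\tau_z}]\int_0^\infty e^{-t}P_tR(z)\vd t .\qedhere
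\]
\end{proof}

\section{Appendix: Proofs}\label{app:proofs}

We first deduce the theorems and Proposition~\ref{prop:euler} from the tools of Section~\ref{sec:key}, and then prove these tools. We write w.h.p.\ for ``with probability tending to one''.

\subsection{Reduction to the stationary case}\label{app:red}

The law of $X_1$ is absolutely continuous with respect to $\mu$. Hence the law of $(X_t,B_t-B_1)_{t\ge1}$ is absolutely continuous with respect to its stationary counterpart. Our estimators are functions of this process. Convergence in probability, tightness, and stable convergence to an independent limit are all preserved by an absolutely continuous change of measure. In \eqref{eq:oracle}, the integral over $[0,t_*]$ is $\OP(1)$, by Lemma~\ref{lem:occ}, so it can be omitted. We may thus assume that $X$ is stationary in the proofs of Theorem~\ref{thm:pilot} and of Theorem~\ref{thm:main}(i)--(ii).

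\subsection{Proof of Theorem~\ref{thm:pilot}}

\paragraph{The contrast at the true parameter.}
By \eqref{eq:norm}, $|\A g_n|+vg_n^2\le C$ uniformly in $n$. Lemma~\ref{lem:emp}(a) then gives $\|U_n(\vt_\star)\|\le CT^{-1/2}$. The variables $Y_i(g_n)$ are martingale differences. It\^o's formula and the Burkholder-Davis-Gundy inequality give $\|Y_i(g_n)\|\le C\delta_i$, so $\|V_n(\vt_\star)\|\le C\sqrt{\Delta/T}$. Therefore
\begin{equation}\label{eq:Dstar}
\E[D_N(\vt_\star)]\le CT^{-1/2}.
\end{equation}

\paragraph{Consistency.}
Let $\vt'\in\Theta_{k_\star}$ with $\vt'\ne\vt_\star$. Since adjacent regimes differ, a parameter is determined by the restrictions of its functions $\beta$ and $v$ to $(0,\infty)$. So there is an open interval of $(0,\infty)$, free of thresholds of $\vt'$ and $\vt_\star$, on which one of the following holds:
\begin{itemize}
\item $v^{\vt'}-v$ has a strict constant sign;
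\item $v^{\vt'}=v$, and $\beta^{\vt'}-\beta$ has a strict constant sign.
\end{itemize}
Choose $g_n$ supported in this interval. Uniformly for $\vt$ near $\vt'$, the definition of $U_n$ and \eqref{eq:dynkin} give
\begin{align}
U_n(\vt)-U_n(\vt_\star)&=\mu_N\big((\beta^\vt-\beta)g_n+\tfrac12(v^\vt-v)g_n'\big),\label{eq:U}\\
V_n(\vt)-V_n(\vt_\star)&=\mu_N\big((v-v^\vt)g_n^3\big)+O(\Delta).\nonumber
\end{align}
The two integrands are continuous at $\vt'$ for the supremum norm, and at $\vt'$ one of them has a nonzero $\mu$-integral. By Lemma~\ref{lem:emp}(c) and \eqref{eq:Dstar}, there are $c>0$ and a neighbourhood of $\vt'$ over which the infimum of $D_N$ is at least $c$ w.h.p.

By compactness, for every open neighbourhood $\mathcal V$ of $\vt_\star$ there is $c>0$ such that $\inf_{\Theta_{k_\star}\setminus\mathcal V}D_N\ge c$ w.h.p. The sets $\Theta_k$ with $k<k_\star$ are compact and do not contain $\vt_\star$. With \eqref{eq:Dstar}, we obtain that $\tilde k=k_\star$ w.h.p., that $D_N(\tilde\vt)=\OP(T^{-1/2})$, and that $\tilde\vt\to\vt_\star$ in probability. In particular $\tilde\vt\in\U$ w.h.p., and then $\tilde d=d$ and $\tilde I=I$. Moreover, for each fixed $n$,
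\begin{equation}\label{eq:UV}
U_n(\tilde\vt)-U_n(\vt_\star)=\OP(T^{-1/2}),\qquad V_n(\tilde\vt)-V_n(\vt_\star)=\OP\big(\sqrt{\Delta/T}\big).
\end{equation}
In the rest of the proof, $\dd,\dd_\beta,\dd_v,\dd_r$ and $J_j$ are evaluated at $\tilde\vt$, and the inequalities hold w.h.p. We use only finitely many $g_n$, which depend on $\vt_\star$ alone. Note that \eqref{eq:U} is valid for all $n$ and $\vt$.

\paragraph{The volatilities and the exponents.}
For each $j$, fix two disjoint compact intervals in the interior of $I_j\cap(0,\infty)$, and one function $g_n$ supported in each of them. Proposition~\ref{prop:key}(b), with a fixed $\varepsilon$, and \eqref{eq:UV} give
\[
\big|\mu_N\big((\tilde v_j-v_j)g_n^3\big)\big|\le\OP\big(\sqrt{\Delta/T}\big)+C\Delta\,\dd .
\]
We have $g_n\ge0$ and $\mu_N(g_n^3)\to\mu(g_n^3)>0$. By the mean value theorem for integrals, $|\tilde v_j-v_j|$ obeys a bound of the same form at some point of each of the two intervals. Since $\log(\tilde v_j/v_j)$ is an affine function of $\log x$, we deduce
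\begin{equation}\label{eq:dv}
\dd_v\le\OP\big(\sqrt{\Delta/T}\big)+C\Delta\,\dd .
\end{equation}

\paragraph{The drift.}
For the same functions $g_n$, \eqref{eq:U} and \eqref{eq:UV} give $|\mu_N((\tilde\beta_j-\beta_j)g_n)|\le\OP(T^{-1/2})+C\dd_v$. Since $\tilde\beta_j-\beta_j$ is affine, the same argument yields
\begin{equation}\label{eq:db}
\dd_\beta\le\OP(T^{-1/2})+C\dd_v .
\end{equation}

\paragraph{The thresholds.}
Fix $1\le j\le d$. Choose two functions $g_n$ whose supports contain no threshold other than $r_j$, and which are proportional to $1$ and to $x$ near $r_j$. On these supports, $(\tilde\beta-\beta,\tilde v-v)$ is within $C(\dd_\beta+\dd_v)$ of $\pm(\beta_j-\beta_{j-1},v_j-v_{j-1})\one_{J_j}$. By \eqref{eq:U} and \eqref{eq:UV}, both
\[
\big|\mu_N\big((\beta_j-\beta_{j-1})\one_{J_j}\big)\big|\quad\text{and}\quad
\big|\mu_N\big([x(\beta_j-\beta_{j-1})+\tfrac12(v_j-v_{j-1})]\one_{J_j}\big)\big|
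\]
are at most $\OP(T^{-1/2})+C(\dd_\beta+\dd_v)$. Each of the functions $\beta_j-\beta_{j-1}$ and $v_j-v_{j-1}$ vanishes identically or at most once on $(0,\infty)$. Hence neither changes sign on $J_j$ when $\tilde r_j$ is close to $r_j$. The first quantity thus controls $\mu_N(|\beta_j-\beta_{j-1}|\one_{J_j})$, and then the second controls $\mu_N(|v_j-v_{j-1}|\one_{J_j})$. We get
\begin{equation}\label{eq:om}
\mu_N(\omega_j\one_{J_j})\le\OP(T^{-1/2})+C(\dd_\beta+\dd_v).
\end{equation}

We now replace $\mu_N$ by Lebesgue measure. Fix a compact interval $K\subset(0,\infty)$ with $r_j$ in its interior. For $l\ge0$ let $y_l=2^lT^{-1/2}$. On each side of $r_j$, and as long as it exists, let $S_l\subset K$ be the interval of the form $[\cdot,\cdot)$ with endpoint $r_j$ such that $\int_{S_l}\omega_j=y_l$. For $f_l=\omega_j\one_{S_l}$ we have $\mu(f_l)\ge cy_l$. As $\omega_j$ and these $y_l$ are bounded, the right-hand side in Lemma~\ref{lem:emp}(b) is at most $Cy_l/T$. Chebyshev's inequality gives
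\[
\PP\Big(\exists\,l:\ \Big|\mu_N(f_l)-\frac{\mu_N(K)}{\mu(K)}\mu(f_l)\Big|>\frac{\mu(f_l)}2\Big)\le\sum_{l\ge0}\frac C{Ty_l}\le\frac C{\sqrt T}.
\]
Since $\mu_N(K)\to\mu(K)$, w.h.p.\ $\mu_N(f_l)\ge cy_l$ for all $l$. If $\int_{J_j}\omega_j\ge T^{-1/2}$, take the largest $l$ with $S_l\subset J_j$. Then $\int_{J_j}\omega_j\le2y_l\le C\mu_N(\omega_j\one_{J_j})$. In all cases \eqref{eq:om} implies
\begin{equation}\label{eq:dr}
\dd_r\le\OP(T^{-1/2})+C(\dd_\beta+\dd_v).
\end{equation}

\paragraph{Conclusion.}
Combining \eqref{eq:dv}, \eqref{eq:db} and \eqref{eq:dr}, we get $\dd\le\OP(T^{-1/2})+C\Delta\,\dd$. Since $\Delta\to0$, this and \eqref{eq:dv} prove
\begin{equation}\label{eq:rates}
\dd(\tilde\vt)=\OP(T^{-1/2}),\qquad\dd_v(\tilde\vt)=\OP\big(\sqrt{\Delta/T}\big).
\end{equation}
Since $\pi_j\ne\pi_{j-1}$, either $\beta_j-\beta_{j-1}$ is a nonzero affine function of $x$, or $\log(v_j/v_{j-1})$ is a nonzero affine function of $\log x$. So $\omega_j(x)\ge c|x-r_j|$ near $r_j$, and $|\tilde r_j-r_j|^2\le C\dd_r$. If $\beta$ or $v$ jumps at $r_j$, then $\omega_j\ge c$ near $r_j$, and $|\tilde r_j-r_j|\le C\dd_r$.\qed

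\subsection{Proof of Theorem~\ref{thm:main}}

Write $\Lambda=\Lambda_{\varepsilon_N}$. By the choice of $\varepsilon_N$, $\Lambda$ grows more slowly than any power of $\min(T,1/\Delta)$. In particular
\begin{equation}\label{eq:Lambda}
\Lambda\big(\sqrt\Delta+T^{-1/4}\big)\to0 .
\end{equation}
By Theorem~\ref{thm:pilot}, w.h.p.\ $\lfloor\tilde r_j/\varepsilon\rfloor-\lfloor r_j/\varepsilon\rfloor\in\{-1,0,1\}$ for all $j$. So w.h.p.\ the family $(\chi_j)_j$ is one of $3^d$ deterministic families. In each of them, for large $N$, the support of $\chi_j$ lies in $K_\varepsilon$ and in the interior of $I_j$. Moreover $\|\chi_j\|_{C^5}\le\Lambda$, and $\chi_j\to\one_{I_j}$ almost everywhere.

It suffices to prove the expansions \eqref{eq:lin1} and \eqref{eq:lin2} below on each of the $3^d$ corresponding events. We therefore treat $\chi_j$ as deterministic. On the event considered, its support also lies in the interior of $\tilde I_j$, by construction.

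\paragraph{Expansion of the drift estimator.}
Assume $\mathbf H_\ell$ and let $\psi_j=\chi_jw\,\be$. Since $\beta_j=\be^\top\theta_j$, definition \eqref{eq:thetahat} reads
\[
\mu_N(\tilde\psi_j\be^\top)\big(\hat\theta_j^{(\ell)}-\theta_j\big)=-\mu_N\big(\beta_j\tilde\psi_j+\tfrac12\tilde v_j\tilde\psi_j'\big).
\]
On the support of $\chi_j$, the functions $v_j^\vt$, $1/v_j^\vt$ and their derivatives in $x$ are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $(\sigma_j^\vt,\gamma_j^\vt)$, for $\vt\in\U$. Removing the tildes thus changes each of the two integrands by at most $\Lambda\dd_v(\tilde\vt)$. This is $\oP(T^{-1/2})$, by \eqref{eq:rates} and \eqref{eq:Lambda}.

By dominated convergence and Lemma~\ref{lem:emp}(c), $\mu_N(\psi_j\be^\top)\to A_j^{(\ell)}$ in probability. By Lemma~\ref{lem:emp}(a),
\[
\Big\|\sqrt T\mu_N(\A\psi_j)+\frac1{\sqrt T}\int_{t_*}^T(\chi_j\varphi_j)(X_t)\vd B_t\Big\|\le\Lambda\big(T^{-1/2}+\sqrt\Delta\big)\to0 .
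\]
Finally $\chi_j\varphi_j\to\varphi_j$ in $L^2(\mu)$. The It\^o isometry gives
\begin{equation}\label{eq:lin1}
\sqrt T\big(\hat\theta_j^{(\ell)}-\theta_j\big)=\big(A_j^{(\ell)}\big)^{-1}\frac1{\sqrt T}\int_{t_*}^T\varphi_j(X_t)\vd B_t+\oP(1).
\end{equation}
Comparison with \eqref{eq:oracle} proves the first assertion of (i).

\paragraph{Expansion of the volatility estimator.}
Assume that the grids are quasi-uniform. Then $z=\tilde\eta_j-\eta_j=\OP(N^{-1/2})$. In this paragraph, functions written without an argument in a term of index $i$ are evaluated at $X_{t_i}$. Let
\[
\xi_i=\frac{B_{t_{i+1}}-B_{t_i}}{\sqrt{\delta_i}},\qquad y_i=\frac{\chi_j}{v_j}\,\frac{Y_i(\chi_j)}{\delta_i}.
\]
The $y_i$ are martingale differences. Apply It\^o's formula to the primitive $G$ of $\chi_j$ and to the smooth compactly supported function $\chi_j\sqrt{v_j}$. The Burkholder-Davis-Gundy inequality gives
\[
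\big\|G(X_{t_{i+1}})-G(X_{t_i})-\chi_j\sqrt{v_j\delta_i}\,\xi_i\big\|_{L^4(\PP)}\le\Lambda\delta_i .
\]
We compare the squares of the two terms and use that conditional centering is a contraction of $L^2(\PP)$. This yields
\begin{equation}\label{eq:y}
\big\|y_i-\chi_j^3(\xi_i^2-1)\big\|\le\Lambda\sqrt\Delta ,
\end{equation}
and in particular $\|y_i\|\le C$.

On the support of $\chi_j$ we have $v_j/\tilde v_j=\exp(-2\bff_j^\top z)=1-2\bff_j^\top z+O(\Lambda|z|^2)$. By Proposition~\ref{prop:key}(b),
\begin{align*}
\frac{\chi_j}{\tilde v_j}\frac{Y_i^{\tilde\vt}(\chi_j)}{\delta_i}
&=\frac{v_j}{\tilde v_j}\,y_i+\chi_j^3\Big(\frac{v_j}{\tilde v_j}-1\Big)+O\big(\Lambda\delta_i\dd(\tilde\vt)\big)\\
&=y_i-2(\chi_j^3+y_i)\bff_j^\top z+O\big(\Lambda(1+|y_i|)|z|^2+\Lambda\delta_i\dd(\tilde\vt)\big).
\end{align*}
Insert this in \eqref{eq:etahat} and let $S=2\sum_i\chi_j^3\bff_j\bff_j^\top$. The terms $Sz$ cancel, and \eqref{eq:rates} gives
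\[
S(\hat\eta_j-\eta_j)=\sum_i\bff_jy_i-2\Big(\sum_i\bff_j\bff_j^\top y_i\Big)z+\OP(\Lambda)+\OP(\Lambda\sqrt T).
\]
The sum in parentheses is a martingale of order $\Lambda\sqrt N$, so the second term is $\OP(\Lambda)$. As $T\le N\Delta$, the last three terms are $\oP(\sqrt N)$. Lemma~\ref{lem:tails}(a) implies $\chi_j^3\bff_j\to\bff_j\one_{I_j}$ in $L^2(\mu)$, and Lemma~\ref{lem:emp}(c) gives $S/N\to\mathcal J_j$ in probability. By \eqref{eq:y} and the orthogonality of martingale differences,
\begin{equation}\label{eq:lin2}
\sqrt N(\hat\eta_j-\eta_j)=\mathcal J_j^{-1}\frac1{\sqrt N}\sum_i(\bff_j\one_{I_j})(X_{t_i})(\xi_i^2-1)+\oP(1).
\end{equation}

\paragraph{The limit laws.}
By the strong continuity of $(P_t)$ on $L^2(\mu)$, we have $\sup_{t\le\Delta}\|\varphi_j(X_t)-\varphi_j(X_0)\|\to0$. So the integral in \eqref{eq:lin1} can be replaced by $\sum_i\varphi_j(X_{t_i})\sqrt{\delta_i}\,\xi_i$. We are left with the arrays of martingale differences
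\[
\Big(\sqrt{\delta_i/T}\,\varphi_j(X_{t_i})\,\xi_i\Big)_{j=0}^d\qquad\text{and}\qquad\Big(N^{-1/2}(\bff_j\one_{I_j})(X_{t_i})(\xi_i^2-1)\Big)_{j=0}^d ,
\]
the first under $\mathbf H_\ell$ and the second on quasi-uniform grids. By Lemma~\ref{lem:emp}(c), their summed conditional covariances converge in probability to the block diagonal matrices with blocks $\mu(\varphi_j\varphi_j^\top)$ and $\mathcal J_j$. The conditional covariance between the two arrays vanishes, because $\E[\xi_i(\xi_i^2-1)]=0$. The pairs $(X_{t_i},\xi_i)$ all have the same law and the entries are square integrable, so Lindeberg's condition holds. The martingale central limit theorem \cite[Corollary 3.1]{HH} gives the Gaussian limits in (i) and (ii), jointly.

Let $s>0$ and $H\in\mathcal F_s$ with $\PP(H)>0$. The terms with $t_i<s$ are negligible, and the argument applies to the remaining ones under $\PP(\cdot\,|H)$, with the same limit. Hence the convergence is stable and the limit is independent of $\mathcal F$. This proves (i) and (ii).

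\paragraph{The LAN property.}
We return to an arbitrary initial law and take $\ell=\Lk$. If $\gamma_0=1/2$, then $\mathbf H_\Lk$ implies $2a_0>\sigma_0^2$. So, for large $N$, the process stays in $I$ under both parameters. By Girsanov's theorem, localized on compact subsets of $I$, the two laws of $(X_t)_{t\le T}$ are equivalent. Their likelihood ratio $Z_N$ satisfies
\[
\log Z_N=\sum_{j=0}^d\Big(\frac1{\sqrt T}\int_0^Th_j^\top\varphi_j(X_t)\vd B_t-\frac1{2T}\int_0^T\big(h_j^\top\varphi_j(X_t)\big)^2\vd t\Big).
\]
Let $R_N$ be the sum in \eqref{eq:LAN}, set to $0$ when it is undefined. It is a function of the sample. By \eqref{eq:lin1} and the ergodic theorem, $\log Z_N-R_N\to0$ in probability. So $Z_N$, which has mean one, converges in law to a lognormal variable with mean one. It is therefore uniformly integrable.

The likelihood ratio $\bar Z_N$ of the sample is the conditional expectation of $Z_N$ given the sample. For every $M>0$,
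\[
\limsup_N\E|Z_N-\bar Z_N|\le2\limsup_N\E\big|Z_N-(e^{R_N}\wedge M)\big|\le2\sup_N\E(Z_N-M)_+ .
\]
Letting $M\to\infty$, we get $\bar Z_N-Z_N\to0$ in $L^1(\PP)$. Since $1/Z_N$ is tight, $\log\bar Z_N-\log Z_N\to0$ in probability, and \eqref{eq:LAN} follows.\qed

\subsection{Proof of Proposition~\ref{prop:euler}}

In this proof the sums run over all $i<N$. Both estimators satisfy the normal equation
\[
\sum\one_{I_1}(X_{t_i})\big(X_{t_{i+1}}-X_{t_i}-\Delta\,\be(X_{t_i})^\top\bar\theta_1\big)=0 .
\]
With $\zeta_i=\one_{\{X_{t_i}\ge1\}}\int_{t_i}^{t_{i+1}}\one_{\{X_t<1\}}\vd t$, equation \eqref{sde} turns it into
\[
\Big(\frac1N\sum(\be\one_{I_1})(X_{t_i})\Big)^{\!\top}(\bar\theta_1-\theta_1)=\frac2T\sum\zeta_i+\OP(T^{-1/2}).
\]
The vector in parentheses converges in probability. Since $|\beta|\le1$, we have $X_t<1$ whenever $X_{t_i}\le1+\sqrt\Delta$, $t\in[t_i,t_{i+1}]$ and $B_t-B_{t_i}<-2\sqrt\Delta$. Hence
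\[
\E[\zeta_i\,|\,\mathcal F_{t_i}]\ge c\Delta\one_{[1,1+\sqrt\Delta]}(X_{t_i}).
\]
As $0\le\zeta_i\le\Delta$, replacing each $\zeta_i$ by its conditional mean changes $T^{-1}\sum\zeta_i$ by $\OP(\sqrt{\Delta/T})$. By Lemma~\ref{lem:emp}(b)--(c), $\mu_N([1,1+\sqrt\Delta])\ge c\sqrt\Delta$ w.h.p. Since $T\Delta\to\infty$, it follows that $|\bar\theta_1-\theta_1|\ge c\sqrt\Delta$ w.h.p., which proves the claim.\qed

\subsection{Proof of Lemma~\ref{lem:emp}}

We start with a bound on Riemann sums. For equally spaced grids, bounds of this kind are due to Altmeyer and Chorowski \cite{AC}. For a bounded Borel function $f$, let $e_i=\int_{t_i}^{t_{i+1}}(f(X_{t_i})-f(X_s))\vd s$. By the spectral theorem, there is a positive measure $\nu$ on $[0,\infty)$, of mass $\mu(f^2)$, such that $\E[f(X_s)f(X_t)]=\int e^{-\lambda|t-s|}\nu(\mathrm d\lambda)$. Thus $\E[e_i^2]\le2\delta_i^2\mu(f^2)$ and, for $i<l$,
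\[
\E[e_ie_l]=\int\nu(\mathrm d\lambda)\int_{t_i}^{t_{i+1}}\big(e^{\lambda t_i}-e^{\lambda s}\big)\vd s\int_{t_l}^{t_{l+1}}\big(e^{-\lambda t_l}-e^{-\lambda t}\big)\vd t\le0 .
\]
Summing, we obtain
\begin{equation}\label{eq:riemann}
\Big\|\mu_N(f)-\frac1T\int_{t_*}^Tf(X_t)\vd t\Big\|^2\le\frac{2\Delta}T\mu(f^2).
\end{equation}

(a) Combine \eqref{eq:riemann} for $f=\A g$ with It\^o's formula
\[
\int_{t_*}^T\A g(X_t)\vd t+\int_{t_*}^T(g\sqrt v)(X_t)\vd B_t=G(X_T)-G(X_{t_*}).
\]

(b) Let $f_0=f-\mu(f)\one_K/\mu(K)$ and $g(x)=2q(x)^{-1}\int_{-\infty}^xf_0\vd\mu$. Since $\mu(f_0)=0$, the function $g$ is Lipschitz and supported in $K$, with $|g|\le C\int|f|$. By \eqref{eq:A}, $\A g=f_0$ a.e. Also $\mu(f_0^2)\le\mu(f^2)\le C\int f^2$. It remains to apply (a) and the It\^o isometry.

(c) Both averages have total weight tending to one, and the weight they give to a time window of fixed length tends to zero, uniformly in the window. For bounded $f$, the covariance of $f(X_0)$ and $f(X_t)$ vanishes as $t\to\infty$. So the averages of $f$ converge to $\mu(f)$ in $L^2(\PP)$. Both averages are contractions from $L^1(\mu)$ to $L^1(\PP)$, which gives the general case.\qed

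\subsection{Proof of the key result: Proposition~\ref{prop:key}}

We shrink $\U$ so that $4|\gamma_j^\vt-\gamma_j|\le\alpha$ for all $j$, with $\alpha$ as in Lemma~\ref{lem:tails}.

For (a), we normalize $f$ so that $\|Lf\|_\infty\le1$, and we set $u_t=P_tf$ and $h_t=P_tLf$. The functions $Lf$ and $L^2f$ are smooth with compact support. By Dynkin's formula, $t\mapsto u_t$ is $C^1$ for the supremum norm, with derivative $h_t$. We have $|h_t|\le1$ and $\mu(h_t)=\mu(Lf)=0$.

\paragraph{A gradient bound.}
Let $H_t(x)=\int_{-\infty}^xh_t\vd\mu$, so that $|H_t|\le\bar F$. Let $g$ be Lipschitz with compact support in $I$. By symmetry, $\mu(u_t(P_sG-G))=\mu((u_{t+s}-u_t)G)$. Dividing by $s$ and letting $s\to0$ gives $\mu(u_t\A g)=\mu(h_tG)$. By \eqref{eq:A} and an integration by parts, this reads
\[
\frac12\int u_t\,(qg)'=-\int H_t\,g .
\]
Here $qg$ can be any Lipschitz function with compact support in $I$, and $u_t$ is continuous. Therefore $u_t$ is $C^1$ on $I$, with the locally Lipschitz derivative $u_t'=2H_t/q$. Consequently
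\begin{equation}\label{eq:grad}
|u_t'|\le2\bar F/q\qquad\text{and}\qquad Lu_t=h_t\quad\text{a.e.}
\end{equation}

\paragraph{The difference of the generators.}
Let $\rho=v^\vt/v$. Eliminating $u_t''$ by means of \eqref{eq:grad}, we find
\[
L^\vt u_t-h_t=(\rho-1)(h_t-\beta u_t')+(\beta^\vt-\beta)u_t'\quad\text{a.e.}
\]
By Lemma~\ref{lem:tails}(b), $|\beta u_t'|\le C$. Hence
\[
|L^\vt u_t-h_t|\le CR\quad\text{a.e.},\qquad\text{where }R=|\rho-1|+|\beta^\vt-\beta|\,\bar F/q .
\]
We claim that
\begin{equation}\label{eq:R}
\mu^\vt(R)\le C\dd(\vt).
\end{equation}
The sets $I_j\cap I_j^\vt$ and $J_j^\vt$ cover $I$, and we consider them in turn.

Let $x\in I_j\cap I_j^\vt$. If $x>0$, then $\log\rho(x)=2\log(\sigma_j^\vt/\sigma_j)+2(\gamma_j^\vt-\gamma_j)\log x$, and the inequality $|e^y-1|\le|y|e^{|y|}$ gives $|\rho-1|\le C\dd_v(\vt)W$. This bound also holds if $x\le0$, since then $\gamma_0^\vt=\gamma_0=0$. For $j\in\{0,d\}$, a coefficient $a_j$ or $b_j$ which vanishes at $\vt_\star$ vanishes on all of $\U$. Therefore $|\beta^\vt-\beta|\le C\dd_\beta(\vt)(|a_j|+|b_jx|)$, and Lemma~\ref{lem:tails}(b) gives $|\beta^\vt-\beta|\bar F/q\le C\dd_\beta(\vt)$. For $0<j<d$ the last bound holds because $I_j$ is relatively compact in $I$. So $R\le C\dd(\vt)W$ on $I_j\cap I_j^\vt$.

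On $J_j^\vt$, the pair $(\beta,v)$ is one of $(\beta_{j-1},v_{j-1})$ and $(\beta_j,v_j)$, and $(\beta^\vt,v^\vt)$ is within $C\dd(\vt)$ of the other. Since $J_j^\vt\subset[1/k_\star,k_\star]$, we have $R\le C(\dd(\vt)+\omega_j)$ and $p^\vt\le C$ there. Now \eqref{eq:R} follows from Lemma~\ref{lem:tails}(a) and the definition of $\dd_r$.

\paragraph{Duhamel's formula.}
We check that $u=u_t$ lies in the domain of the generator of $(P_s^\vt)$ on $L^1(\mu^\vt)$, with image $L^\vt u$. We know that $u$ is bounded and that $L^\vt u\in L^1(\mu^\vt)$.

Suppose first that $\gamma_0\ne1/2$. Then the stationary process $X^\vt$ with parameter $\vt$ stays in $I$. So $u(X_s^\vt)-\int_0^sL^\vt u(X^\vt_{s'})\vd s'$ is a local martingale. Its supremum over bounded time intervals is integrable, so it is a martingale, and this is the required property.

Suppose now that $\gamma_0=1/2$, so that $\gamma_0^\vt=1/2$ and the process may reach $0$. Since $a_0>0$, $u'$ is bounded near $0$, by \eqref{eq:grad} and Lemma~\ref{lem:tails}(b). Define $u^{[n]}(x)=u(1)+\int_1^x\kappa(ny-1)u'(y)\vd y$. This function is constant near $0$, so the previous argument applies to it. As $n\to\infty$, $u^{[n]}\to u$ uniformly, and
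\[
L^\vt u^{[n]}(x)=\kappa(nx-1)L^\vt u(x)+\tfrac12(\sigma_0^\vt)^2\,nx\,\kappa'(nx-1)u'(x)
\]
for large $n$. The last term is bounded and supported in $[1/n,2/n]$. So $L^\vt u^{[n]}\to L^\vt u$ in $L^1(\mu^\vt)$, and we conclude because the generator is closed.

It follows that $s\mapsto P_s^\vt u_{t-s}$ is differentiable in $L^1(\mu^\vt)$ on $[0,t]$, with the bounded derivative $P_s^\vt(L^\vt u_{t-s}-h_{t-s})$. Integrating, we obtain
\[
|P_t^\vt f-P_tf|\le C\int_0^tP_s^\vt R\vd s\quad\text{a.e.}
\]
By Lemma~\ref{lem:occ} and \eqref{eq:R}, the right-hand side is at most $\Lambda_\varepsilon\dd(\vt)$ on $K_\varepsilon$. The left-hand side is continuous, so the bound holds at every point of $K_\varepsilon$. This proves (a).

\paragraph{Proof of (b).}
We subtract the identities \eqref{eq:dynkin} for $\vt$ and for $\vt_\star$. For $k\in\{1,2\}$,
\[
P_s^\vt(L^\vt)^2(G^k)-P_sL^2(G^k)=P_s^\vt\big((L^\vt)^2-L^2\big)(G^k)+(P_s^\vt-P_s)L^2(G^k).
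\]
The functions $(L^\vt)^2(G^k)$ and $L^2(G^k)$ are smooth and vanish outside the support of $g$. On this support, $\beta_j^\vt$, $v_j^\vt$ and their derivatives in $x$ up to order four are bounded by $\Lambda_\varepsilon$ and are $\Lambda_\varepsilon$-Lipschitz in $\pi_j^\vt$. Also $\|G\|_\infty\le2\varepsilon^{-1}\|g\|_\infty$. So the first term is at most $\Lambda_\varepsilon\|g\|_{C^5}^k\dd(\vt)$ in modulus. Since $\|L^3(G^k)\|_\infty\le\Lambda_\varepsilon\|g\|_{C^5}^k$, part (a) gives the same bound for the second term on $K_\varepsilon$. Integrating against $(t-s)\vd s$ proves (b).\qed

\end{document}
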